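# Closing the Loop Through Chaos: A Backward-Stable Quantum Algorithm for Polynomial Dynamics with Norm-Preserving Nonlinearity

Claude

*Autonomous unpublished manuscript*

**Abstract.** A trained next generation reservoir computer is a polynomial dynamical system that forecasts by running on its own output. On amplitude-encoded states, this feedback meets two obstacles: no-cloning and chaos. We show that both can be overcome if the quantum computer is held to the standard of a classical integrator, namely small *backward* error. We consider real polynomial differential equations of fixed degree, confined to the unit ball, with block-encoded coefficients of bounded norm, a non-expanding linear part, and a norm-preserving nonlinearity. Up to trace-norm error $\epsilon$, our algorithm outputs quantum snapshots of a single random path that satisfies the equation to within $\eta$ at every time up to $\tau$. The cost is polynomial in $\tau$, $1/\eta$, $1/\epsilon$, the number of snapshots, and the logarithm of the dimension. No condition is placed on the Lyapunov exponents or on the ratio of nonlinearity to dissipation. In contrast, we prove that a discrete loop which renormalizes its state after each step can require $2^\tau$ queries, even at constant backward error.

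## I. Motivation and Introduction

Reservoir computing is best known for its performance on chaotic systems. A model fed with its own predictions loses track of the true trajectory after a few Lyapunov times, but it goes on producing realistic motion [1, 2]. Sornsaeng, Dangniam and Chotibut [3] carried next generation reservoir computing (NG-RC) over to exponentially large, amplitude-encoded states. Their circuit for iterated prediction has a cost exponential in the number of steps, and their efficient algorithm instead makes a single jump into the future.

This work asks whether a quantum computer can run a chaotic polynomial model in closed loop for a long time. We first describe the model and the known obstructions, and then the notion of accuracy under which the answer is yes.

**Closed-loop NG-RC.** An NG-RC model can be trained on increments, $s_{k+1}=s_k+Wx_k$, where the feature vector $x_k$ consists of monomials in the data [2]. With fine sampling and no delay terms, the closed loop becomes a differential equation,

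$$\dot s=f(s)=As+g(s),\qquad g(s)=\sum_{q=0}^{p}W_q\,s^{\otimes q},\qquad s\in\mathbb R^D,\quad D=2^d. \tag{1}$$

Complex amplitudes are split into real and imaginary parts.

A model of quantum dynamics should preserve the norm, $s\cdot f(s)=0$. This is a linear constraint on the weights, of a kind already used in classical regression [4]. The discrete Gross–Pitaevskii equation satisfies it. Up to linear damping and constant forcing, so do the Lorenz-96 model, the shifted Lorenz-63 model, and Galerkin truncations of the Navier–Stokes equations.

**Challenges in closing the loop.** A quadratic step consumes two copies of a state to produce one, so direct iteration uses $2^\tau$ copies [3, 5]. Chaos is a more serious obstacle. An algorithm that outputs the exact solution to constant accuracy can distinguish exponentially close initial states. This gives lower bounds exponential in $\tau$ [6–9], including for norm-preserving equations.

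**Forecasting with small backward error.** These lower bounds concern the forward error, which a classical integrator working at fixed precision does not control either. Such an integrator returns the exact solution of a slightly perturbed equation, and this is the usual justification for simulating chaos numerically [10].

We prove that a quantum computer can meet the same standard in polynomial time for the class described in the abstract, and somewhat beyond it (Theorem 1). We also identify the law of the output. It is that of Eq. (1) with weak damping and an explicit weak noise (Theorem 2). Finally, restoring the norm by hand, as in the iterative scheme of Ref. [3], is exponentially costly in the worst case even under this weaker standard (Theorem 4).

**Related works.** Carleman linearization is efficient when dissipation dominates the nonlinearity [7]. Jennings *et al.* [11] extended it to stable, conservative and nonresonant systems, each under a smallness condition on the nonlinearity. Lloyd *et al.* [12] proposed a polynomial-time mean-field algorithm and noted that it must break down under exponential instability. For norm-preserving equations of arbitrary strength, the algorithm of Brüstle and Wiebe [9] is exponential in $\tau$.

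Bravyi and coauthors [13–15] showed that noise can make strongly nonlinear systems tractable. They add noise to the equation and estimate noise-averaged quantities. The polynomial runtime of Ref. [13] is for a constant noise rate. Our noise is of a different form, its total size over all coordinates is inverse-polynomially small, and we output states along one realization. Ref. [14] records as open whether generic strongly nonlinear ODEs can be simulated in time polynomial in both $\tau$ and $\log D$. Theorem 1 answers this for our class, in the sense of backward error.

Several ingredients come from earlier work. Encoding a classical trajectory in bosonic coherent states goes back to Kowalski and Steeb [16]; see also Ref. [17]. Our dissipator has the form used for cascaded systems and feedback [18]. Hernández, Ranard and Riedel [19] extended the quantum–classical correspondence past the Ehrenfest time by comparing generators on Gaussian states in trace norm, and we follow that strategy. Their bounds depend on the number of modes, which here is exponential. The new step is a Lindbladian for which every estimate is independent of that number.

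## II. Method and Results

**Block encoding.** We use the standard input model [20], allowing rectangular matrices.

**Definition 1.** A unitary $U$ block-encodes $X$ with subnormalization $\alpha$ if $X=\alpha(\langle 0|\otimes I)U(|0\rangle\otimes I)$. The two ancilla registers may have different sizes.

A query is one use of an input unitary or its inverse, possibly controlled. Implied constants depend only on the degree $p\ge2$ and on the bound on subnormalizations. The notation $\widetilde O$ hides logarithms of the parameters other than $D$.

**Input and target assumptions.** All coefficients are real.

- **(A1) Access.** The matrices $A,W_0,\dots,W_p$ are block-encoded with subnormalization $O(1)$. We know $\|s_0\|\le 1/2$ and have a unitary preparing $s_0/\|s_0\|$.
- **(A2) Linear part.** $A+A^T\preceq0$.
- **(A3) Norm balance.** We have $s\cdot g(s)=E(s):=\sum_{q=1}^{p+1}E_q\,s^{\otimes q}$, where the row vectors $E_q$ are block-encoded with subnormalization $O(1)$.
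- **(A4) Confinement.** $s\cdot f(s)\le0$ whenever $1/2\le\|s\|\le1$.

For a norm-preserving equation, (A2)–(A4) hold with $A=0$ and $E=0$, after moving the linear term into $g$. For a norm-preserving nonlinearity with constant forcing $W_0$, (A3) holds with $E(s)=W_0\cdot s$. Neither case needs an extra oracle.

A larger subnormalization $\alpha$ is removed by rescaling time, which replaces $\tau$ by $\alpha\tau$ and $\eta$ below by $\eta/\alpha$. A larger ball is removed by rescaling $s$, at a cost polynomial in its radius.

We output a vector $s$ as the state

$$|\hat s\rangle=\frac{|\varnothing\rangle+\sum_i s_i|i\rangle}{\sqrt{1+\|s\|^2}},\qquad \pi(s)=|\hat s\rangle\langle\hat s|,$$

where $|\varnothing\rangle$ is an extra basis vector. This encoding retains the norm and the sign of $s$.

**Definition 2.** An *$\eta$-trajectory* is a $C^1$ path $y:[0,\tau]\to\mathbb R^D$ with $y(0)=s_0$ and $\|\dot y(t)-f(y(t))\|\le\eta$ for all $t$.

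Fix $\tau\ge1$, $\epsilon\in(0,1)$, and readout times $0\le t_1\le\dots\le t_m\le\tau$. Times may be repeated to obtain several copies.

**Theorem 1.** *Assume (A1)–(A4), and let $0<\eta\le 1/(4\tau)$. There is a quantum algorithm whose output $\omega$ satisfies*

$$\Big\|\,\omega-\mathbb E\bigotimes_{j=1}^m\pi\big(y(t_j)\big)\Big\|_1\le\epsilon$$

*for some random $\eta$-trajectory $y$. It makes $\widetilde O(m^4\tau^4\eta^{-9}\epsilon^{-7})$ queries. The number of other gates is polynomial in $m,\tau,1/\eta,1/\epsilon$ and the number of qubits on which the input unitaries act.*

All $m$ registers refer to the same path. The output therefore gives access to time correlations and nonlinear functions of one realization.

**Reservoir construction.** We use $D$ bosonic modes $a_1,\dots,a_D$ holding $O(N)$ particles in total. Put $z=a/\sqrt N$. A real vector $s$ is stored in the coherent state

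$$|\Psi_s\rangle=e^{\sqrt N\,s\cdot(a^\dagger-a)}|\mathrm{vac}\rangle,\qquad z_i|\Psi_s\rangle=s_i|\Psi_s\rangle,\qquad \rho_s=|\Psi_s\rangle\langle\Psi_s|.$$

Suppose for now that $A+A^T\preceq-2\gamma I$ for some $\gamma\in(0,1]$, however small. Set $\Gamma=(-A-A^T-\gamma I)^{1/2}$ and define

$$Q=z^\dagger\!\cdot g(z)-E(z),\qquad V_i=\frac14\Big[g_i(z)+\sum_k(\partial_ig_k)(z^\dagger)\,z_k-(\partial_iE)(z^\dagger)\Big]. \tag{2}$$

For a vector of operators $X$, write $\mathcal D[X]\rho=\sum_i\big(X_i\rho X_i^\dagger-\frac12\{X_i^\dagger X_i,\rho\}\big)$. The reservoir evolves under $\mathcal L\rho=[K,\rho]+\mathcal D[L]\rho$, where

$$K=\frac N2\Big[Q-Q^\dagger+z^\dagger\!\cdot V-V^\dagger\!\cdot z+z^\dagger\!\cdot(A-A^T)z\Big],\qquad L=\sqrt N\begin{pmatrix}\sqrt\gamma\,z-V/\sqrt\gamma\\ \Gamma z\end{pmatrix}. \tag{3}$$

Let $J(s)$ be the Jacobian of $g$, and let $S=(J+J^T)/2$ be its strain. The term $Q-Q^\dagger$ moves a real coherent state with velocity $g(s)$, but it also squeezes the state at rate $S(s)$. This squeezing is how chaos destroys a mean-field approximation.

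The terms containing $V$ cancel the squeezing and leave a random *real* displacement in its place. To leading order, a mixture of real coherent states therefore remains such a mixture. Assumption (A3) forces $S$ to have bounded Frobenius norm, so the displacement is small in any dimension. The remaining errors are measured in trace norm, which quantum evolution cannot amplify.

**Prediction phase.** The algorithm prepares $|\Psi_{s_0}\rangle$ and simulates $\mathcal L$ with the particle number cut off at $\lceil2N\rceil$. At each readout time it removes at most one particle. The result is described by the Itô equation

$$ds_t=f(s_t)\,dt+\sigma\,S(s_t)\,dB_t,\qquad \sigma=\frac1{2\sqrt{\gamma N}}, \tag{4}$$

where $B_t$ is standard Brownian motion in $\mathbb R^D$. Let $\theta$ be the first time at which $\|s_t\|=1$.

**Theorem 2.** *Assume (A1), (A3), and $A+A^T\preceq-2\gamma I$ with $\gamma\in(0,1]$. There is a constant $c_0>0$ such that, for every $0<\sigma\le c_0\,\epsilon\min(\sqrt\gamma/\tau,\,1/m)$, the output satisfies*

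$$\Big\|\,\omega-\mathbb E\Big[\mathbf 1_{\theta>\tau}\bigotimes_{j=1}^m\pi(s_{t_j})\Big]\Big\|_1\le\epsilon+\Pr[\theta\le\tau].$$

*The algorithm makes $\widetilde O(\tau^2\gamma^{-5}\sigma^{-4}\epsilon^{-1})$ queries. The number of other gates is polynomial in this quantity and the number of qubits on which the input unitaries act.*

*Number of qubits.* The reservoir is stored particle by particle. It occupies $O(Nd)=O(d/(\gamma\sigma^2))$ qubits.

**Robust nonlinear computation.** Nonlinear Schrödinger equations can solve hard problems by amplifying exponentially small differences [21]. It is natural to ask whether that power survives errors [22]. Within our class, it does not.

**Corollary 3.** *Consider norm-preserving instances of Eq. (1) satisfying (A1) with $\|s_0\|=1/2$. Suppose the input unitaries are circuits of polynomial size, and $\tau$ and $1/\eta\ge4\tau$ are polynomially bounded. It is promised that measuring the first qubit of $y(\tau)/\|y(\tau)\|$ gives 1 with probability at least $2/3$ for every $\eta$-trajectory, or at most $1/3$ for every $\eta$-trajectory. Deciding which case holds is in promise-BQP.*

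The linear case already contains Hamiltonian simulation and is BQP-hard.

**Renormalized iteration.** The iterative circuit of Ref. [3] applies a weight matrix to the features and then normalizes. The simplest loop of this kind is

$$s_k=\Phi(s_{k-1}),\qquad \Phi(s)=\frac{W(s\otimes s)}{\|W(s\otimes s)\|}. \tag{5}$$

No analogue of Theorem 1 holds for it.

**Theorem 4.** *For every integer $\tau\ge1$, there is a distribution over real instances of Eq. (5), with $d=O(\tau)$, $\|s_0\|=1$, and block encodings of $s_0$ and $W$ of subnormalization 1, such that:*

1. *Every real sequence with $y_0=s_0$ and $\|y_k-\Phi(y_{k-1})\|\le1/8$ has $\|y_\tau-s_\tau\|\le1/4$.*
2. *Every algorithm making fewer than $2^\tau$ queries outputs a state $\omega$ with $\mathbb E\,\langle s_\tau|\omega|s_\tau\rangle=O(2^{-\tau})$.*

The proofs are in the supplementary material.

## III. Conclusion and Outlooks

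Under (A1)–(A4), a quantum computer can run a polynomial model for a polynomially long time with inverse-polynomial backward error, whether or not the model is chaotic. For these equations, the exponential lower bounds of Refs. [6–9] come from asking for one particular orbit. Theorem 4 suggests a design rule for quantum NG-RC: norm preservation should be built into the weights, since renormalizing afterwards can be exponentially expensive.

The result has limits. We take the weights as given and do not treat constrained training. The cost is polynomial in the subnormalizations after the state has been scaled into the unit ball. For a discretized field these can grow with the resolution, so an exponential speedup for a specific flow requires a separate analysis. We have not optimized the exponents.

Two questions remain open. One is whether (A2) and (A3) can be dropped while keeping confinement. The other is when the long-time statistics of Eq. (4) approach those of the noiseless attractor at a polynomial rate.

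---

# Supplementary Material

## S1. Bosonic operators with block encoding

We use the following known facts.

**Lemma S1** (Refs. [20, 23]).

1. *Products and linear combinations of block-encoded matrices can be block-encoded with one use of each. Subnormalizations multiply in a product. In a linear combination they add, weighted by the absolute values of the coefficients.*
2. *If a Hermitian $H$ is block-encoded with subnormalization $O(1)$, then $e^{iH}$ can be implemented to error $\delta$ with $O(\log(1/\delta))$ uses.*
3. *If in addition $H\succeq\gamma I$, then a matrix within $\delta$ of $H^{1/2}$ can be block-encoded with subnormalization $O(1)$ and $\gamma^{-1}\mathrm{polylog}(1/(\gamma\delta))$ uses.*

Let $\mathcal F$ be the bosonic Fock space over $\mathbb C^D$, with number operator $\hat n$. We view a vector of operators as a single map $\mathcal F\to\mathbb C^D\otimes\mathcal F$. Likewise, we write

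$$a^{\otimes l}=\sum_{i_1,\dots,i_l}|i_1\cdots i_l\rangle\otimes a_{i_1}\cdots a_{i_l}.$$

For a matrix $X:(\mathbb C^D)^{\otimes l}\to(\mathbb C^D)^{\otimes r}\otimes(\mathbb C^D)^{\otimes k}$ with $r\in\{0,1\}$, define the normally ordered *monomial*

$$X[a]=\big(I^{\otimes r}\otimes(a^{\otimes k})^\dagger\big)\,(X\otimes I)\,a^{\otimes l}.$$

Its degree is $k+l$. Let $P$ project onto $\hat n\le n_*:=\lceil2N\rceil$.

**Lemma S2.** *Let $N\ge1$ and $k+l\le p+1$.*

1. *On states with at most $n$ particles, $X[a]$ has norm at most $\|X\|(n+k)^{(k+l)/2}$.*
2. *Let $s$ be real with $\|s\|\le1$, and put $c=a-\sqrt N s$. Then $X[z]$ is a sum of $2^{k+l}$ terms $N^{-j/2}X'[c]$, where $j$ is the degree of $X'[c]$ and $\|X'\|\le\|X\|$.*
3. *If $X$ is block-encoded with subnormalization $O(1)$, then so is $PX[z]P$. This takes one use of the encoding of $X$ and $d\cdot\mathrm{poly}(N)$ other gates.*

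*Proof.* Part 1 follows from $(a^{\otimes l})^\dagger a^{\otimes l}=\hat n(\hat n-1)\cdots(\hat n-l+1)$.

For part 2, substitute $z=s+c/\sqrt N$ in each factor. Contracting a tensor leg of $X$ with $s$ does not increase the spectral norm.

For part 3, use a counter $n\le n_*$ and $n_*$ slots of $d$ qubits. A symmetric $n$-particle state occupies the first $n$ slots, and the others hold $|0\rangle$. Define an operator $Z$ that vanishes for $n=0$ and acts as follows for $n\ge1$:

- Apply $\sqrt{n/N}\cdot\frac1n\sum_{j\le n}\mathrm{SWAP}_{j,n}$.
- Exchange slot $n$ with a fresh output register in the state $|0\rangle$.
- Decrease the counter by one.

A linear combination over $j$ and a rotation controlled by the counter block-encode $Z$ with subnormalization $\sqrt{n_*/N}=O(1)$.

On stored states, $Z=zP$. The average of the swaps symmetrizes any state that is already symmetric in its first $n-1$ slots. Hence $Z^\dagger=Pz^\dagger$ on stored states, and both operators preserve the encoding. By normal ordering, $PX[z]P$ is a product of $l$ factors $Z$, the matrix $X$, and $k$ factors $Z^\dagger$. ∎

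Each of $Q$, $V$ and $z^\dagger\!\cdot V$ is a sum of $O(1)$ monomials in $z$ of degree at most $p+1$. Up to constant factors and permutations of tensor legs, the coefficient matrices are $W_q$, $W_q^T$, $E_q$ and $E_q^T$. For example, the middle term of $V$ annihilates one particle and applies $W_q^T$. It keeps one of the $q$ resulting legs as the index $i$ and creates particles from the rest. No partial transpose occurs, so all the coefficient matrices have norm $O(1)$.

Define $\tilde K=PKP$, $\tilde L=(I\otimes P)LP$, and $\tilde{\mathcal L}=[\tilde K,\cdot\,]+\mathcal D[\tilde L]$. This is a bounded Lindbladian on $\mathcal F$ that preserves states supported on the range of $P$. By Lemma S2,

$$\|\tilde K\|+\|\tilde L\|^2\le\beta,\qquad\beta=O(N/\gamma). \tag{S1}$$

## S2. Action of the reservoir on coherent states

The generator of Eq. (4) is

$$\mathcal A=\sum_jf_j(s)\,\partial_j+\frac{\sigma^2}{2}\sum_{j,k}\big(S(s)^2\big)_{jk}\,\partial_j\partial_k .$$

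It acts on $\rho_s$ through the label $s$. The next lemma is the core of the argument.

**Lemma S3.** *Assume (A1), (A3), and $A+A^T\preceq-2\gamma I$ with $\gamma\in(0,1]$. Let $N$ exceed a sufficiently large constant. For every real $s$ with $\|s\|\le1$,*

$$\|S(s)\|_F=O(1),\qquad \big\|\tilde{\mathcal L}\rho_s-\mathcal A\rho_s\big\|_1=O\Big(\frac1{\gamma\sqrt N}\Big).$$

*The constants do not depend on $D$.*

*Proof.* Fix $s$, and write $\Psi=\Psi_s$, $\rho=\rho_s$ and $c=a-\sqrt Ns$. The $c_i$ are canonical annihilation operators with vacuum $\Psi$. Thus Lemma S2(1) applies to them, with particles counted as excitations above $\Psi$.

The operators $c_j^\dagger-c_j=a_j^\dagger-a_j$ commute and generate real displacements. For real $v$, this gives

$$v\cdot\partial\rho=\sqrt N\,(v\cdot c^\dagger)\rho+\text{h.c.},\qquad \partial_j\partial_k\rho=N\big[c_j^\dagger-c_j,[c_k^\dagger-c_k,\rho]\big]. \tag{S2}$$

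*Step 1: splitting the generator.* For operators $X$ and $Y$, direct expansion gives

$$\mathcal D[X-Y]\rho+\tfrac12[X^\dagger Y-Y^\dagger X,\rho]=\mathcal D[X]\rho+\mathcal D[Y]\rho+\big([X^\dagger,Y\rho]+\text{h.c.}\big).$$

Take $X=\sqrt{N\gamma}\,z_i$ and $Y=\sqrt{N/\gamma}\,V_i$, and sum over $i$. We obtain $\mathcal L\rho=T_1+T_2+T_3+T_4$, where

$$\begin{aligned}
T_1&=\tfrac N2\big[z^\dagger\!\cdot(A-A^T)z,\rho\big]+N\gamma\,\mathcal D[z]\rho+N\mathcal D[\Gamma z]\rho,\\
T_2&=\tfrac N2(Q-Q^\dagger)\rho+\text{h.c.},\\
T_3&=N\textstyle\sum_i[z_i^\dagger,V_i\rho]+\text{h.c.},\\
T_4&=\gamma^{-1}\mathcal D[\sqrt NV]\rho .
\end{aligned}$$

*Step 2: the linear part.* Use $z\Psi=s\Psi$ and $z^\dagger=s+c^\dagger/\sqrt N$. The multiples of $\rho$ cancel, leaving

$$T_1=\tfrac{\sqrt N}{2}\,c^\dagger\!\cdot(A-A^T-\gamma I-\Gamma^2)s\;\rho+\text{h.c.}=(As)\cdot\partial\rho. \tag{S3}$$

*Step 3: drift and squeezing.* By (A3), $Q\Psi=N^{-1/2}\,g(s)\cdot c^\dagger\Psi$. The polynomial identity $E(y)=y\cdot g(y)$ also holds for the commuting operators $y=z^\dagger$. Therefore

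$$Q^\dagger\Psi=\big(s\cdot g(z^\dagger)-E(z^\dagger)\big)\Psi=-N^{-1/2}\,c^\dagger\!\cdot g\big(s+c^\dagger/\sqrt N\big)\Psi .$$

This formula identifies the terms of degree at most two in $c^\dagger$. Lemma S2, applied to the monomials in Eq. (2), bounds the remaining terms by $O(N^{-3/2})$. Hence

$$\tfrac N2(Q-Q^\dagger)\Psi=\Big(\sqrt N\,g(s)\cdot c^\dagger+\tfrac12\,c^\dagger\!\cdot Sc^\dagger\Big)\Psi+O(N^{-1/2}).$$

By Eq. (S2), in trace norm,

$$T_2=g(s)\cdot\partial\rho+\Big(\tfrac12\,c^\dagger\!\cdot Sc^\dagger\rho+\text{h.c.}\Big)+O(N^{-1/2}). \tag{S4}$$

*Step 4: expanding $V$.* Differentiating (A3) gives $\nabla E(y)=g(y)+J(y)^Ty$. With $y$ standing for $z^\dagger$, the normally ordered symbol of $4V$ is therefore

$$g(z)-g(y)+J(y)^T(z-y).$$

It vanishes at $y=z=s$, and its linear part there is $2S(z-y)$. Consequently

$$\sqrt N\,V=V^{(1)}+V^{(2)},\qquad V^{(1)}=\tfrac12S(c-c^\dagger),$$

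where $V^{(2)}$ collects the terms of degree at least two in $c,c^\dagger$.

Apply Lemma S2 again to the monomials in Eq. (2). On states with at most $2p$ excitations, $V^{(1)}$ has norm $O(1)$ and $V^{(2)}$ has norm $O(N^{-1/2})$. Both change the number of excitations by at most $p$. Their adjoints therefore obey the same bounds on states with at most $p$ excitations.

In particular, $\|S\|_F=2\|V^{(1)}\Psi\|=O(1)$. This is the first claim.

*Step 5: cancelling the squeezing.* Since $\rho\,c_i^\dagger=0$,

$$T_3=c^\dagger\!\cdot\sqrt NV\rho+\text{h.c.}=-\Big(\tfrac12\,c^\dagger\!\cdot Sc^\dagger\rho+\text{h.c.}\Big)+O(N^{-1/2}). \tag{S5}$$

This cancels the second term of Eq. (S4).

*Step 6: diffusion.* We have $\mathcal D[X]\rho=\mathrm{Tr}_{\mathbb C^D}(X\rho X^\dagger)-\frac12\{X^\dagger X,\rho\}$. By Step 4, replacing $\sqrt NV$ by $V^{(1)}$ changes $T_4$ by $O(1/(\gamma\sqrt N))$ in trace norm.

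Each component of $V^{(1)}$ is anti-Hermitian, and $\mathcal D[X]\rho=\frac12[X,[X,\rho]]$ for anti-Hermitian $X$. By Eq. (S2),

$$T_4=\frac1{8\gamma N}\sum_{j,k}(S^2)_{jk}\,\partial_j\partial_k\rho+O\Big(\frac1{\gamma\sqrt N}\Big). \tag{S6}$$

Since $1/(8\gamma N)=\sigma^2/2$, adding Eqs. (S3)–(S6) proves the second claim with $\mathcal L$ in place of $\tilde{\mathcal L}$.

*Step 7: the cutoff.* The operators $K$, $L$ and $L^\dagger L$ agree with $\tilde K$, $\tilde L$ and $\tilde L^\dagger\tilde L$ on states with $\hat n\le n_*-2p-2$. For large $N$, every other value $n$ of the particle number satisfies $n\ge3N/2$.

The particle number in $\Psi$ is Poisson with mean at most $N$. For such $n$, the $n$-particle component of $\Psi$ has norm $e^{-\Omega(n)}$. On that component, Lemma S2 bounds $L$ and $\tilde L$ by $\gamma^{-1/2}\mathrm{poly}(n)$, and the other four operators by $\gamma^{-1}\mathrm{poly}(n)$. Summing over $n$ and using Eq. (S1) gives

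$$\|(\mathcal L-\tilde{\mathcal L})\rho\|_1\le\gamma^{-1}e^{-\Omega(N)},$$

which is within the stated error. ∎

## S3. Long-time prediction

### A. Proof of Theorem 2

Set $N=1/(4\gamma\sigma^2)$, which is large when $c_0$ is small. The error in Lemma S3 is then at most some $\delta_0=O(\sigma/\sqrt\gamma)$.

*Error propagation.* Fix a time $t$, a starting point $s$ in the open unit ball, and a Hermitian operator $H$ with $\|H\|\le1$. Define

$$\varphi(u,x)=\mathrm{Tr}\big[H\,e^{(t-u)\tilde{\mathcal L}}\rho_x\big],\qquad 0\le u\le t.$$

This function is smooth, and $|\varphi|\le1$. Quantum channels contract the trace norm, so Lemma S3 gives $|\partial_u\varphi+\mathcal A\varphi|\le\delta_0$ on the unit ball. Itô's formula, stopped at $\theta$, yields

$$\big|\mathbb E_s\,\varphi(t\wedge\theta,s_{t\wedge\theta})-\varphi(0,s)\big|\le\delta_0t .$$

Separate the event $\theta\le t$ and take the supremum over $H$. This gives

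$$\big\|e^{t\tilde{\mathcal L}}\rho_s-\mathbb E_s[\mathbf 1_{\theta>t}\,\rho_{s_t}]\big\|_1\le\delta_0t+\Pr\nolimits_s[\theta\le t]. \tag{S7}$$

No stability property of the classical flow has been used.

*Readout.* The map

$$U_{\rm out}=\Big(|\varnothing\rangle\otimes I+\sum_i|i\rangle\otimes z_i\Big)(1+\hat n/N)^{-1/2}$$

is an isometry, because $z^\dagger\!\cdot z=\hat n/N$. It preserves the cutoff. To implement it, rotate a flag qubit by an angle that depends on the counter, and remove the last particle if the flag is set. This needs no queries.

By construction,

$$U_{\rm out}(1+\hat n/N)^{1/2}\Psi_s=(1+\|s\|^2)^{1/2}\,|\hat s\rangle\otimes\Psi_s .$$

The function $\sqrt{1+x}$ is $\frac12$-Lipschitz for $x\ge0$, and $\hat n$ has mean and variance $N\|s\|^2$. Therefore

$$\big\|U_{\rm out}\Psi_s-|\hat s\rangle\otimes\Psi_s\big\|\le\tfrac12\big\|(\hat n/N-\|s\|^2)\Psi_s\big\|\le\frac1{2\sqrt N}. \tag{S8}$$

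*Several readouts.* After $j$ readouts, compare the actual state with

$$\mathbb E\big[\mathbf 1_{\theta>t_j}\;\pi(s_{t_1})\otimes\cdots\otimes\pi(s_{t_j})\otimes\rho_{s_{t_j}}\big].$$

To pass from $j$ to $j+1$, apply Eq. (S7) inside the expectation using the Markov property, and then apply Eq. (S8). Earlier errors do not grow under channels. The exit events in different intervals are disjoint. After evolving to time $\tau$ and discarding the reservoir, the total error is at most

$$\delta_0\tau+\frac m{\sqrt N}+\Pr[\theta\le\tau].$$

For small $c_0$, the first two terms sum to at most $\epsilon/2$.

*Initial state.* Prepare the counter with truncated Poisson amplitudes, and fill the first $n$ slots with $s_0/\|s_0\|$. This uses $n_*$ queries and produces $\Psi_{s_0}$ up to error $e^{-\Omega(N)}\le\epsilon/4$.

*Simulating $\tilde{\mathcal L}$.* We use the standard first-order dilation (see, for example, Ref. [24]), treating all $2D$ jump operators at once. Put $\mathsf L=\sum_i|i\rangle\langle\varnothing|\otimes\tilde L_i$. One step attaches an ancilla in the state $|\varnothing\rangle$, applies

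$$U_h=\exp\big(h\tilde K+\sqrt h\,(\mathsf L-\mathsf L^\dagger)\big),$$

and discards the ancilla.

Conjugating by the ancilla reflection about $|\varnothing\rangle$ reverses the sign of $\sqrt h$ and leaves this channel unchanged. The channel is thus even in $\sqrt h$. For $h\beta\le1$, Taylor expansion shows that it equals $\mathrm{id}+h\tilde{\mathcal L}+O(h^2\beta^2)$ in diamond norm. The same holds for $e^{h\tilde{\mathcal L}}$. Hence $O(\beta^2\tau^2/\epsilon+m)$ steps, with step boundaries at the readout times, give total error at most $\epsilon/8$.

By Lemmas S1 and S2, the exponent of $U_h$ is block-encoded with subnormalization $O(1)$. We build it in the form $Y-Y^\dagger$, so that it is anti-Hermitian on the whole register and preserves the stored Fock space. Each step costs $\widetilde O(1/\gamma)$ queries, the factor $1/\gamma$ coming from the square root $\Gamma$. The costs of approximating $\Gamma$ and $U_h$ are polylogarithmic in the precision, so their total error can also be made at most $\epsilon/8$.

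Finally, $\beta=O(\gamma^{-2}\sigma^{-2})$ and $m\le1/\sigma$. This gives the stated query and gate counts. ∎

### B. Proof of Theorem 1

Let $c_1,c_2>0$ be sufficiently small constants, and choose

$$\gamma=\eta/2,\qquad \mu=c_1\eta\epsilon/m,\qquad \sigma=c_2\,\mu\sqrt{\epsilon/\tau}.$$

Since $\eta\tau\le1$, this $\sigma$ satisfies the condition of Theorem 2. Apply that theorem with $A-\gamma I$ in place of $A$. The query count is $\widetilde O(m^4\tau^4\eta^{-9}\epsilon^{-7})$.

Define the martingale $M_t=\sigma\int_0^{t\wedge\theta}S(s_u)\,dB_u$. The Itô isometry and the Frobenius bound in Lemma S3 give $\mathbb E\|M_\tau\|^2=O(\sigma^2\tau)$. By Doob's inequality, the event

$$G=\Big\{\sup_{t\le\tau}\|M_t\|\le\mu\Big\}$$

has probability at least $1-\epsilon$.

On $G$, set $y(t)=s_t-M_t$ for $t\le\tau\wedge\theta$. This path is $C^1$, with $\dot y=f(s_t)-\gamma s_t$. By (A1), $f$ is $O(1)$-Lipschitz on the ball of radius 2. Hence

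$$\|\dot y-f(y)\|\le\gamma+O(\mu)\le\eta .$$

By (A4), $\frac d{dt}\|y\|\le\eta$ whenever $1/2\le\|y\|\le1$. It follows that $\|y\|\le1/2+\eta\tau\le3/4$, and so $\|s_t\|\le3/4+\mu<1$. On $G$ we therefore have $\theta>\tau$, and $y$ is an $\eta$-trajectory. Off $G$, let $y$ be the exact solution of Eq. (1), which exists on $[0,\tau]$ by (A4).

The map $s\mapsto|\hat s\rangle$ is 1-Lipschitz. On $G$, replacing every $\pi(s_{t_j})$ by $\pi(y(t_j))$ thus changes the tensor product by at most $2m\mu\le\epsilon$ in trace norm. The complement of $G$ and the term $\Pr[\theta\le\tau]$ contribute $O(\epsilon)$. Rescaling $\epsilon$ by a constant completes the proof. ∎

### C. Proof of Corollary 3

Norm preservation gives $\|y(\tau)\|\ge1/2-\eta\tau\ge1/4$ for every $\eta$-trajectory. Measuring $\pi(y(\tau))$ therefore avoids the outcome $\varnothing$ with probability at least $1/17$, and then leaves the state $y(\tau)/\|y(\tau)\|$.

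Apply Theorem 1 with a large constant number of readouts at time $\tau$ and a small constant $\epsilon$. Output the majority of the first-qubit outcomes among the copies that avoid $\varnothing$. This is correct with high probability for each $\eta$-trajectory, and hence for any mixture of them. ∎

## S4. Lower bound for renormalized iteration

Here we prove Theorem 4. Let $D'=16^\tau$. For $k=0,\dots,\tau$, set

$$\phi_k=\frac1{\sqrt{D'}}\sum_{i=1}^{D'}\xi_{k,i}\,|k,i\rangle,$$

where the $\xi_{k,i}$ are independent uniform signs. These vectors are orthonormal. Take

$$s_0=\phi_0,\qquad W=\sum_{k=1}^\tau|\phi_k\rangle\langle\phi_{k-1}|^{\otimes2},$$

so that $s_k=\phi_k$.

### A. Approximate orbits

Suppose $\|y-\phi_{k-1}\|\le1/4$. The vector $W(y\otimes y)=\sum_j\langle\phi_{j-1},y\rangle^2\phi_j$ has coefficient at least $9/16$ on $\phi_k$, and its remaining part has norm at most $1/16$. Hence $\|\Phi(y)-\phi_k\|\le1/9$. Since $1/9+1/8<1/4$, part 1 follows by induction.

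### B. Number of queries

For $k\ge1$, put $u_k=|0\rangle\phi_{k-1}\phi_{k-1}$ and $v_k=|1\rangle\phi_k|0\rangle$. Also put $u_0=|0\rangle|0\rangle$ and $v_0=|1\rangle\phi_0$. The oracles are the reflections

$$U_W=I-\sum_{k\ge1}(u_k-v_k)(u_k-v_k)^\dagger,\qquad U_0=I-(u_0-v_0)(u_0-v_0)^\dagger .$$

They are self-inverse. Up to a flip of the first qubit, they block-encode $W$ and $s_0$.

Following Zhandry's recording method [25], represent each sign $\xi_{k,i}$ by the Pauli $X$ operator of a hidden qubit that starts in $|0\rangle$. This reproduces the average over signs exactly. The ket $\phi_k$ becomes the isometry

$$F_k=\frac1{\sqrt{D'}}\sum_i|k,i\rangle\otimes X_{k,i}=F_k^++F_k^- .$$

Here $F_k^+$ raises, and $F_k^-$ lowers, the Hamming weight $w_k$ of the $k$th group of hidden qubits. We have $\|F_k^+\|\le1$ and $(F_k^-)^\dagger F_k^-=w_k/D'$.

Define the charge $C=\sum_k2^kw_k$, and let $\Pi_j$ project onto $C\le j$. On the range of $\Pi_j$, every $w_k$ is at most $j$. Expand a query in the operators $F_k^\pm$ and their adjoints. There are two kinds of terms.

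- Terms containing only factors $F^+$ and $(F^+)^\dagger$ conserve $C$ in the case of $U_W$, because $2\cdot2^{k-1}=2^k$. In the case of $U_0$, they change $C$ by at most one.
- Every other term contains a factor $F^-$ or its adjoint. It has norm at most $\sqrt{(j+4)/D'}$ on the range of $\Pi_j$.

There are $O(1)$ terms for each $k$, and different values of $k$ act on orthogonal subspaces of the query registers. Any query $U$, controlled or not, therefore satisfies

$$\|(I-\Pi_{j+1})\,U\,\Pi_j\|=O\big(\sqrt{(j+1)/D'}\big).$$

The algorithm's other gates commute with $C$. After $n$ queries, its purified state $\psi$ thus obeys $\|(I-\Pi_n)\psi\|=O(n^{3/2}/\sqrt{D'})$.

If $n<2^\tau$, then $w_\tau=0$ on the range of $\Pi_n$. On that range $(F_\tau^+)^\dagger$ vanishes, and $(F_\tau^-)^\dagger$ has norm at most $1/\sqrt{D'}$. Applying $F_\tau^\dagger$ to the output register gives

$$\mathbb E\,\langle\phi_\tau|\omega|\phi_\tau\rangle=\|F_\tau^\dagger\psi\|^2=O(8^\tau/D')=O(2^{-\tau}).$$

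This proves part 2. ∎
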